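# One Prior for All Bounded Losses: Bayesian Prediction of Binary Outcomes under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünwald [2006] showed that Bayes' rule applied to a wrong model can classify badly at all large sample sizes. The usual remedies temper the likelihood or let the prior depend on the sample size. We show that neither is necessary.

Let the outcomes be binary, the inputs arbitrary, and let a countable class of classifiers with description lengths be given. We construct one countable model and one prior whose predictive distribution competes with the class **under every i.i.d. distribution, at every sample size $n$, and for all bounded losses at once**. For general losses the predictive probability is rounded to $O(\log n)$ digits; 0/1-loss and squared loss need no rounding. The sample size needed to come within $\varepsilon$ of a rule of length $\ell$ exceeds the optimal order $\ell/\varepsilon^2$ by a factor that may grow arbitrarily slowly, after a burn-in depending only on $\varepsilon$ and that factor. The posterior concentrates on multicalibrated forecasts, and the rounded predictive distribution is multicalibrated on average over short runs of sample sizes. For some classes, no Bayesian model has all these properties with a bounded factor.

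For 0/1-loss alone, the factor can be removed within Grünwald's own model. For each $\gamma\in(0,1/2]$, a fixed prior with polynomial tails gives the Bayes classifier expected excess risk $O(\gamma^{-3/2}\sqrt{\ell/n})$ over every classifier whose error is at most $1/2-\gamma$.

## 1 Introduction

A Bayesian chooses a prior before knowing the sample size, and computes a posterior before knowing the loss function. The examples of Grünwald [2006] and Grünwald and Langford [2004] cast doubt on both practices when the model is wrong. In those examples the predictive distribution has an excellent logarithmic score but leads to poor classifications, and the posterior settles on grossly overconfident distributions. A penalty that depends on the sample size avoids the problem.

We ask whether a different model and prior can avoid it too, with Bayes' rule unchanged and with guarantees that hold uniformly over all true distributions. For binary outcomes the answer is yes. Our main result, Theorem 2, gives a single prior that serves all bounded losses, up to rounding, at a slowly growing cost in sample size.

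Section 2 describes the decision problems and Section 3 constructs two priors. The results are stated in Section 4 and proved in Section 5. Section 6 relates them to earlier work and says what is left open.

## 2 General Setting: Decisions with Random Design

Logarithms are natural. The letter $K$ denotes absolute constants, which may change from line to line.

**Underlying Distributions** The observations $Z_i=(X_i,Y_i)$ are i.i.d. from a distribution $P^*$ on $\mathcal X\times\{0,1\}$, where $\mathcal X$ is any measurable space. Nothing else is assumed about $P^*$. We write $Z=(X,Y)$ and $Z'$ for further independent observations, and $P^*g$ and $P_ng$ for the true and empirical means of $g$.

**Bayesian Models** A *forecast* is a measurable function $f:\mathcal X\to(0,1)$. Its likelihood is
$$p_f(x,y)=f(x)^y(1-f(x))^{1-y}.$$
A *Bayesian model* is a prior $\Pi$ on forecasts that does not depend on $n$, $P^*$ or the loss. We write $\langle\cdot\rangle_n$ for expectation under the ordinary posterior, which is proportional to $\prod_{i\le n}p_f(Z_i)\,\Pi(df)$.

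The predictive forecast is $\bar f_n(x)=\langle f(x)\rangle_n$, and $\bar p_n=p_{\bar f_n}$. The *Bayes classifier* is $c_{\mathrm{Bayes},n}=\mathbf 1\{\bar f_n\ge 1/2\}$.

**The Comparison Class** Let $\mathcal C$ be a countable set of measurable classifiers $c:\mathcal X\to\{0,1\}$, with lengths satisfying
$$\ell(c)\ge2,\qquad \sum_{c\in\mathcal C}e^{-\ell(c)}\le1 .$$
We include the two constant classifiers and give them length 2. Any prior $\pi$ on the remaining classifiers yields such lengths through $\ell=2+\log(1/\pi)$. The classification risk is $R(c)=P^*(c(X)\ne Y)$.

**Decision Problems** A decision problem consists of an action set $\mathcal A$, a loss $\lambda:\mathcal A\times\{0,1\}\to[0,1]$, and, for each $v\in(0,1)$, a choice of Bayes act
$$\delta(v)\in\arg\min_a\{(1-v)\lambda(a,0)+v\lambda(a,1)\}.$$
A rule $h:\mathcal X\to\mathcal A$ with measurable loss has risk $R_\lambda(h)=E\,\lambda(h(X),Y)$. Put $d(a)=\lambda(a,1)-\lambda(a,0)$ and define the length of $h$ by
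$$\ell(h)=\sup_{t\in\mathbb R}\ \ell\big(\mathbf 1\{d(h(\cdot))<t\}\big),$$
where classifiers outside $\mathcal C$ have infinite length. For 0/1-loss and $h=c$ this is $\ell(c)$. For squared loss on $\mathcal A=[0,1]$ it is the supremum of the lengths of the sets $\{h>t\}$.

**Calibration** For a forecast $f$ with finitely many values and $c\in\mathcal C$, the *multicalibration error* is
$$\mathrm{MC}(f,c)=\sum_v\sum_{j\in\{0,1\}}\Big|E\big[(Y-v)\mathbf 1\{f(X)=v,\ c(X)=j\}\big]\Big| .$$
For constant $c$ this is the usual calibration error. In every decision problem, it bounds the difference between the risk of $\delta\circ f$ and the risk that $f$ itself predicts for that rule. When $f$ depends on the sample, risks and calibration errors are computed conditionally on the sample.

## 3 Specific Setting: Two Priors

**The Prior $\Pi_\gamma$** Our first prior uses the homoskedastic model of Grünwald [2006, equation (3)], written as
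$$p_{c,\beta}(x,y)=\frac{e^{\beta\mathbf 1\{y=c(x)\}}}{1+e^\beta}.$$
Fix $\gamma\in(0,1/2]$ and put $A=(200/\gamma)^2$. For $c\in\mathcal C$ and $t=1,2,\dots$, define
$$\beta_t=\gamma\Big(1-\frac1{2t}\Big),\qquad \Pi_\gamma(c,\beta_t)\propto e^{-At\ell(c)}. \tag{1}$$

The marginal prior of $c$ is within constant factors of $e^{-A\ell(c)}$. For an enumerated class with $\ell(c_j)=2+2\log(j+2)$ it therefore has polynomial tails, as in the inconsistency theorem. However, $c$ and $\beta$ are dependent, and $\beta$ stays below $\gamma$.

For an accurate classifier, every $\beta_t$ overstates the noise. Relative to $\beta=\gamma$, using $\beta_t$ loses order $n/t$ in log-likelihood, while it costs order $t\ell(c)$ in log-prior. The best $t$ makes the total of order $\sqrt{n\ell(c)}$. In this way the likelihood supplies the dependence on $n$ that the prior is not allowed to have.

**The Prior $\Pi^\omega$** Fix an unbounded nondecreasing function $\omega$ on the positive integers such that $\omega(1)=1$ and $\omega(L)/L$ is nonincreasing. Examples are $1+\log L$ and $L^\theta$ with $0<\theta\le1$. Such functions can grow arbitrarily slowly.

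For $q\in\{3,9,27,\dots\}$ let $V_q=\{1/q,\dots,(q-1)/q\}$. These grids are nested and symmetric about $1/2$.

A *program* is a finite, possibly empty, sequence of steps $(q,c,u)$. Here $c\in\mathcal C$, the table $u$ is a map $V_q\times\{0,1\}\to V_q$, and the resolutions $q$ are nondecreasing along the sequence. The program starts from $f_0\equiv1/3$, and each step replaces the current forecast $f$ by
$$x\mapsto u(f(x),c(x)).$$
Its length is the sum of $\ell(c)+q^2$ over its steps.

Let $q(L)$ be the smallest power of 3 exceeding $\omega(L)^{1/6}$. Let $\mathcal M_L$ be the set of forecasts computed by programs of length at most $L$ whose resolutions are at most $q(L)$. The model is $\mathcal M=\bigcup_{L\ge1}\mathcal M_L$. With $L(f)=\min\{L\ge1:f\in\mathcal M_L\}$, the prior is
$$\Pi^\omega(f)\propto\exp\{-2L(f)\,\omega(L(f))\}. \tag{2}$$

The sum of $e^{-\text{length}}$ over single steps is at most $\sum_q q^{2q}e^{-q^2}<1/2$, so its sum over programs is at most 2. Hence
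$$|\mathcal M_L|\le2e^L, \tag{3}$$
and (2) is a proper prior.

To state the results, put
$$B_n=\min\{L:L\omega(L)\ge3n\},\qquad w_n=\omega(B_n),\qquad q_n=q(B_n).$$
The assumptions on $\omega$ give $w_n\to\infty$, $w_n\le3\omega(n)$, and
$$3n\le B_nw_n\le12n,\qquad w_n\le B_n,\qquad w_n^{1/6}<q_n\le3w_n^{1/6}. \tag{4}$$
Let $\hat f_n$ be $\bar f_n$ rounded to the nearest point of $V_{q_n}$, with ties rounded up. Since $q_n$ is odd, rounding never changes the Bayes classifier.

## 4 Results

**Classification Loss** The first prior attains the Occam's razor bound.

**Theorem 1.** *Under $\Pi_\gamma$, for every $P^*$, every $n\ge1$, and every $c\in\mathcal C$ with $R(c)\le1/2-\gamma$,*
$$E\,R(c_{\mathrm{Bayes},n})\le R(c)+K\gamma^{-3/2}\sqrt{\ell(c)/n}.$$

The bound concerns the full Bayes classifier at the single sample size $n$. The order $\sqrt{\ell/n}$ is the minimax order for agnostic classification [Devroye, Györfi, and Lugosi 1996, Chapter 14].

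**All Losses at Once** The probabilities produced by $\Pi_\gamma$ are deliberately wrong, and Theorem 1 needs the margin $\gamma$. The second prior has neither limitation.

**Theorem 2.** *Under $\Pi^\omega$, for every $P^*$ and every $n\ge1$, there is a function $\xi_n\ge0$ of the sample with*
$$E\,\xi_n\le Kw_n^{-1/8}$$
*such that the following hold, where $e_n(\ell)=K\sqrt{w_n\ell/n}+\xi_n$.*

*(a) Simultaneously for all decision problems and all rules $h$,*
$$R_\lambda(\delta\circ\hat f_n)\le R_\lambda(h)+e_n(\ell(h)).$$
*For 0/1-loss and squared loss, the same holds for the unrounded forecast $\bar f_n$. It also holds for $\bar f_n$, with $b^2\xi_n$ in place of $\xi_n$, whenever $\delta$ is constant on each interval $(j/b,(j+1)/b)$ for a positive integer $b$ not divisible by 3.*

*(b) The posterior gives mass at least $1-Ke^{-\sqrt n}$ to forecasts $f$ satisfying*
$$\mathrm{MC}(f,c)\le e_n(\ell(c))\quad\text{for all }c\in\mathcal C.$$

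*(c) There are functions $\chi_n\ge0$ of the sample such that*
$$\mathrm{MC}(\hat f_n,c)\le e_n(\ell(c))+\chi_n\quad\text{for all }c\in\mathcal C,$$
*and, for $n\ge3$ and $J=\lceil\sqrt{w_n}\rceil$,*
$$\frac1J\sum_{i=n-J+1}^{n}E\chi_i\le Kw_n^{-1/8}.$$

The constants do not depend on $\mathcal X$, $\mathcal C$, $\omega$ or $P^*$. By part (a), expected excess risk at most $\varepsilon$ over all rules of length at most $\ell$ is reached once
$$n\ge K\frac{\ell}{\varepsilon^2}\,\omega\Big(\Big\lceil\frac{\ell}{\varepsilon^2}\Big\rceil\Big)+n_0(\varepsilon,\omega).$$
For $\omega(L)=L^\theta$, the burn-in $n_0$ is polynomial in $1/\varepsilon$.

**The Price of Calibration** The factor $w_n$ is not an artifact of our construction. Define the *overconfidence* of a forecast as its actual squared error minus the squared error it predicts:
$$O(f)=E(Y-f(X))^2-E\big[f(X)(1-f(X))\big]=E\big[(Y-f(X))(1-2f(X))\big].$$
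Its absolute value is at most the calibration error $E\,|E[Y\mid f(X)]-f(X)|$.

**Theorem 3.** *Let $X$ be uniform on $\{1,\dots,D\}$, and let $P^*(Y=1\mid X=x)=\eta_x$, where the $\eta_x$ are independent and uniform on $[0,1]$. Let expectations include $\eta$. For any Bayesian model whatsoever,*
$$E(\bar f_{n+1}(X)-\eta_X)^2\le\frac1{2000}\quad\Longrightarrow\quad E\langle O(f)\rangle_n-E\,O(\bar f_n)\ge\frac{D}{60(n+1)}.$$

To apply this, let $\mathcal C$ consist of the constants and the indicators of nonempty finite sets $F$ of positive integers, with $\ell(\mathbf 1_F)=2+\max F$. Under squared loss the rule $x\mapsto\eta_x$, extended by zero, has length at most $D+2$.

Suppose some Bayesian model satisfied the squared-loss bound in Theorem 2(a) with $w_n$ bounded and $E\xi_n\to0$ uniformly in $P^*$. Take $D$ to be a sufficiently small fixed fraction of $n$. For large $n$, Theorem 3 then bounds the gap below by a positive constant at every sample size between $n/2$ and $n$. So the posterior draws and the predictive forecast cannot both become calibrated uniformly in $P^*$, even on average over those sample sizes.

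For the sequences $w_n$ of Section 3, the same argument gives a gap of order at least $1/w_n$. The trade-off in Theorem 2 is therefore necessary, apart from the exponent $1/8$.

## 5 Proofs

### 5.1 Stability of the posterior

The main difficulty is that a mixture of good forecasts can lead to bad decisions. We handle it by showing that a posterior which overfits little has little internal disagreement.

**Lemma 1.** *Consider a countable model whose likelihoods $p_f(z)$ are bounded away from zero. Put*
$$r_f(z)=\frac{p_f(z)}{\bar p_n(z)},\qquad \Gamma_n=E\langle(P_n-P^*)\log p_f\rangle_n,\qquad H_n=E\langle P^*\log p_f\rangle_n .$$
*Then*
$$E\Big\langle\big(r_f(Z)-r_f(Z')\big)\log\frac{r_f(Z)}{r_f(Z')}\Big\rangle_n=2\Gamma_{n+1}, \tag{5}$$
$$E\big\langle(r_f(Z)-1)\log r_f(Z)\big\rangle_n=\Gamma_{n+1}+H_{n+1}-H_n. \tag{6}$$

*Proof.* Since $\langle r_f(z)\rangle_n=1$, we may replace $\log r_f$ by $\log p_f$ on both left-hand sides. Multiplying the posterior by $r_f(Z)$ gives the posterior after $Z_1,\dots,Z_n,Z$. By exchangeability and the independence of $Z'$,
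$$E\langle r_f(Z)\log p_f(Z)\rangle_n=\Gamma_{n+1}+H_{n+1},\qquad E\langle r_f(Z)\log p_f(Z')\rangle_n=H_{n+1}.$$
Also $E\langle\log p_f(Z)\rangle_n=H_n$. Both identities follow. ∎

### 5.2 Proof of Theorem 1

Let $c^*$ be the comparison classifier and $\ell^*$ its length. Put
$$\rho=\sqrt{A\ell^*/(\gamma n)}.$$
We must bound the expected excess risk by $K\rho$, and may assume $\rho\le1$. Write
$$\phi_c(z)=\mathbf 1\{y=c(x)\},\qquad \alpha(c)=P^*\phi_c,\qquad \hat\alpha(c)=P_n\phi_c,\qquad \alpha^*=\alpha(c^*).$$

*Step 1: deviations.* Let $U=\sup_c\big(n(\hat\alpha(c)-\alpha(c))^2-\ell(c)\big)_+$. Hoeffding's inequality and a union bound give $\Pr(U>u)\le2e^{-2u}$. Hence $EU\le1$, and
$$|\hat\alpha(c)-\alpha(c)|\le\sqrt{\ell(c)/n}+\sqrt{U/n}\quad\text{for all }c. \tag{7}$$

*Step 2: a complex draw beats $c^*$ by a margin.* Put $\Lambda(\beta,\alpha)=\beta\alpha-\log(1+e^\beta)$. The posterior is proportional to $e^{G(c,t)}$, where
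$$G(c,t)=n\Lambda(\beta_t,\hat\alpha(c))-At\ell(c).$$
Let $t^*=\lceil1/\rho\rceil$. For a posterior draw $(c,t)$ set
$$U'=\big(G(c^*,t^*)-G(c,t)-2t\ell(c)\big)_+ .$$
Since $\sum_{c,t}e^{-2t\ell(c)}\le1$, the posterior probability of $U'>u$ is at most $e^{-u}$. So $EU'\le1$.

For $0\le\beta\le\gamma$, the derivative $\partial_\beta\Lambda(\beta,\alpha^*)$ lies in $[3\gamma/4,1/2]$, because $\alpha^*\ge1/2+\gamma$. Therefore
$$\frac{3\gamma^2}{8t}\le\Lambda(\gamma,\alpha^*)-\Lambda(\beta_t,\alpha^*)\le\frac{\gamma}{4t}.$$
Substituting these bounds in the definition of $U'$ gives
$$\beta_t(\hat\alpha(c)-\alpha^*)\ \ge\ \frac{3\gamma^2}{8t}+\frac{(A-2)t\ell(c)}n-F\ \ge\ \gamma\sqrt{\frac{A\ell(c)}n}-F,$$
where
$$F=\frac\gamma{4t^*}+\frac{At^*\ell^*+U'}n+\gamma|\hat\alpha(c^*)-\alpha^*|.$$
The second inequality uses the arithmetic–geometric mean inequality and $A\ge6$. Our choice of $t^*$ gives $EF\le K\gamma\rho$.

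Since $\gamma/2\le\beta_t\le\gamma$, (7) now yields
$$R(c)\le R(c^*)-(\sqrt A-1)\sqrt{\ell(c)/n}+\zeta, \tag{8}$$
where $\zeta=2F/\gamma+\sqrt{U/n}$ satisfies $E\zeta\le K\rho$. In particular, $M=E\langle\sqrt{\ell(c)/n}\rangle_n$ is finite.

*Step 3: two draws rarely disagree.* In this model $1/2\le r_f\le2$. Applying (7) at sample size $n+1$ therefore gives
$$\Gamma_{n+1}\le\gamma(2M+n^{-1/2}). \tag{9}$$

Let $(c,t)$ and $(c',t')$ be independent posterior draws, with remainders $\zeta,\zeta'$ in (8). Put
$$W=\phi_c(Z)-\phi_c(Z'),\qquad W'=\phi_{c'}(Z)-\phi_{c'}(Z').$$
The integrand in (5) is at least $\frac12\log^2(r_f(Z)/r_f(Z'))$. The logarithm equals $\beta_tW$ plus a term that does not depend on the draw. A second moment is at least a variance, so
$$2\Gamma_{n+1}\ge\tfrac14E(\beta_tW-\beta_{t'}W')^2\ge\frac{\gamma^2}{16}\Pr(W\ne W').$$

Given the draws, let $\psi=\phi_c-\phi_{c'}$ and $p_\pm=P^*(\psi=\pm1)$. Then $p_++p_-=P^*(c\ne c')$. The event $W\ne W'$ is the event $\psi(Z)\ne\psi(Z')$, whose conditional probability is at least $p_+(1-p_+)+p_-(1-p_-)$.

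By (8), $p_+\le R(c')\le1/2+\zeta'$ and $p_-\le R(c)\le1/2+\zeta$. That conditional probability is thus at least $\frac12P^*(c\ne c')-\zeta-\zeta'$. Consequently
$$E\,P^*(c\ne c')\le64\,\Gamma_{n+1}/\gamma^2+4E\zeta. \tag{10}$$

*Step 4: the vote.* The Bayes classifier is a posterior vote with weights $\tanh(\beta_t/2)$, and these weights differ by a factor of at most 2. At each $x$, the posterior mass $s$ of classifiers that agree with the vote is therefore at least $1/3$. It follows that $1-s\le\frac32\cdot2s(1-s)$, and so
$$E\,R(c_{\mathrm{Bayes},n})\le E\,R(c)+\tfrac32E\,P^*(c\ne c').$$
Combining (8), (9) and (10),
$$E\,R(c_{\mathrm{Bayes},n})\le R(c^*)-\Big(\sqrt A-1-\frac{192}\gamma\Big)M+7E\zeta+\frac{96}{\gamma\sqrt n}.$$
The expression in parentheses is positive, and the last two terms total at most $K\rho$. ∎

### 5.3 Proof of Theorem 2

We first record two facts about decisions.

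**Lemma 2.** *In every decision problem:*

*(i) A forecast $f$ with finitely many values satisfies, for every $h$ of finite length,*
$$R_\lambda(\delta\circ f)-R_\lambda(h)\le4\sup\{\mathrm{MC}(f,c):\ell(c)\le\ell(h)\}.$$

*(ii) If $p_g(x,y)\ge p_f(x,y)$, then $\lambda(\delta(g(x)),y)\le\lambda(\delta(f(x)),y)$.*

*Proof.* (i) Write $\lambda(a,Y)=[\lambda(a,0)+f\,d(a)]+(Y-f)d(a)$. The bracket is minimized by $a=\delta(f)$, so the excess risk is at most
$$E[(Y-f)d(\delta(f))]-E[(Y-f)d(h)].$$
The first term is at most the calibration error of $f$. Since $d(h)=1-\int_{-1}^1\mathbf 1\{d(h)<t\}\,dt$, the second is at most three times the stated supremum in absolute value.

(ii) Let $v<v'$ and $\Delta_y=\lambda(\delta(v'),y)-\lambda(\delta(v),y)$. The affine function $t\mapsto(1-t)\Delta_0+t\Delta_1$ is nonnegative at $v$ and nonpositive at $v'$. Hence $\Delta_0\ge0\ge\Delta_1$. ∎

We also use the standard consequence of Hoeffding's lemma that, for $N$ functions with values in an interval of length $b$,
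$$E\max_g(P_n-P^*)g\le b\sqrt{\log N/(2n)}, \tag{11}$$
and likewise for $P^*-P_n$.

Write $B,w,q$ for $B_n,w_n,q_n$. By (4), $B\ge\sqrt{3n}$ and $w\le\sqrt{12n}$. The theorem is trivial for $n$ below any absolute constant, so we take $n$ large.

*Step 1: the posterior lives on near-maximizers.* Put
$$G(f)=nP_n\log p_f-2L(f)\omega(L(f)).$$
Call $f$ *good* if $f\in\mathcal M_B$ and $G(f)\ge\sup_{\mathcal M}G-2B$.

We have $e^{G(f_0)}\ge e^{-2}3^{-n}$. By (3), the posterior mass outside $\mathcal M_B$ is at most
$$e^23^n\sum_{L>B}2e^{-L\omega(L)}\le Ke^{-n}.$$
The forecasts in $\mathcal M_B$ that are not good have total mass at most $2e^Be^{-2B}$. Thus, for every sample, the good forecasts have mass at least $1-\epsilon_n$, where $\epsilon_n=Ke^{-\sqrt n}$.

*Step 2: good forecasts are multicalibrated.* Fix a good $f$ and a classifier $c$. If $\ell(c)>B$, the bound in (b) is trivial, so assume $\ell(c)\le B$.

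Let $n_{vj}$ be the number of observations with $(f(X_i),c(X_i))=(v,j)$, and let $\bar y_{vj}$ be their mean label. Define
$$Q=\sum_{v,j}\frac{n_{vj}}n(\bar y_{vj}-v)^2 .$$
Put $L_1=\max\{L(f),\lceil Bw^{-1/4}\rceil\}$ and $q'=q(L_1)$. Since $L_1\le B$, we have $\omega(L_1)\ge wL_1/B\ge w^{3/4}$. Hence $w^{1/8}\le q'\le q$.

Append a step $(q',c,u)$ to a program witnessing $f\in\mathcal M_{L(f)}$. On each occupied cell, choose $u(v,j)\in V_{q'}$ between $v$ and $\bar y_{vj}$ and within $1/q'$ of $\bar y_{vj}$. On that cell the log-likelihood per observation increases by
$$\int_v^{u(v,j)}\frac{\bar y_{vj}-t}{t(1-t)}\,dt\ \ge\ 2(\bar y_{vj}-v)^2-\frac2{q'^2}.$$
The total increase is at least $2n(Q-w^{-1/4})$.

The new forecast belongs to $\mathcal M_{L_2}$, where $L_2=L_1+\lceil\ell(c)\rceil+q'^2\le11B$. Because $\omega(L)/L$ is nonincreasing, for $L\le L_2$ we have
$$L_2\omega(L_2)-L\omega(L)\le2\omega(L_2)(L_2-L)\le22w(L_2-L).$$
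As $f$ is good, $G$ cannot increase by more than $2B$. Therefore
$$2n(Q-w^{-1/4})\le2B+Kw\big(Bw^{-1/4}+\ell(c)+w^{1/3}\big).$$
By (4), this implies $Q\le K(w^{-1/4}+w\ell(c)/n)$.

Let $\Delta$ be the maximum of $(P^*-P_n)\big[s(f(x),c(x))(y-f(x))\big]$ over all $f\in\mathcal M_B$, all $c$ with $\ell(c)\le B$, and all $s:V_q\times\{0,1\}\to\{-1,1\}$. There are at most $e^{KB}$ such functions, so (11) gives $E\Delta\le Kw^{-1/2}$. By the Cauchy–Schwarz inequality, every good $f$ satisfies
$$\mathrm{MC}(f,c)\le\sqrt Q+\Delta\le K\sqrt{w\ell(c)/n}+Kw^{-1/8}+\Delta . \tag{12}$$

*Step 3: the predictive forecast nearly dominates a good forecast.* Restrict the prior to $\mathcal M_B$. Write $\langle\cdot\rangle^\circ$ and $p^\circ$ for the resulting posterior mean and predictive likelihood, and put $r_f=p_f/p^\circ$. Then $|p^\circ-\bar p_n|\le\epsilon_n$, and the good forecasts still have mass at least $1-\epsilon_n$.

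On $\mathcal M_B$ we have $-\log q\le\log p_f\le0$. By (3) and (11), the restricted model satisfies
$$\Gamma_i\le Kw^{-1/2}\log q\qquad(i\ge n/2). \tag{13}$$
Let
$$\sigma_f^2=\operatorname{Var}_Z\sqrt{r_f(Z)},\qquad V=\langle\sigma_f^2\rangle^\circ .$$
The inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$, together with (5) and (13), gives
$$EV\le Kw^{-1/2}\log q. \tag{14}$$

We claim that for every $\kappa\in(0,1]$ some good $f$ satisfies
$$P^*\big(p_f(Z)\ge\bar p_n(Z)+\kappa\big)\le K(V+\epsilon_n)/\kappa^2. \tag{15}$$
Put $\tau=\kappa/10$. If $\epsilon_n>\tau/4$, the claim is trivial. Otherwise the event in (15) implies $r_f(Z)\ge1+\kappa/2$, and hence $\sqrt{r_f(Z)}\ge1+2\tau$.

Give $f$ the weight
$$k_f=\big(1+\tau-P^*\sqrt{r_f}\big)_+\le2 .$$
Jensen's inequality gives $\langle\sqrt{r_f(z)}\rangle^\circ\le1$, so $\langle k_f\rangle^\circ\ge\tau$. The good forecasts contribute at least $\tau-2\epsilon_n\ge\tau/2$ to this mean. When $k_f>0$, Chebyshev's inequality gives
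$$k_f\,P^*\big(\sqrt{r_f}\ge1+2\tau\big)\le\frac{k_f\sigma_f^2}{(k_f+\tau)^2}\le\frac{\sigma_f^2}{4\tau}.$$
Averaging over the good forecasts, we find one for which the probability is at most $V/(2\tau^2)$. This proves (15).

*Step 4: parts (a) and (b).* Set
$$\xi_n=K\big(w^{-1/8}+\Delta+q^2(V+\epsilon_n)\big).$$
By (4) and (14), $q^2EV\le Kw^{-1/6}\log(3w)$. Thus $E\xi_n\le Kw^{-1/8}$. Part (b) follows from Step 1 and (12).

For (a), take $f$ from (15) with $\kappa=1/(2q)$. Outside the event in (15),
$$\bar p_n(Z)>p_f(Z)-1/(2q),\qquad p_f(Z)\in V_q.$$
Rounding therefore gives $p_{\hat f_n}(Z)\ge p_f(Z)$. By Lemma 2(ii), in every decision problem,
$$R_\lambda(\delta\circ\hat f_n)\le R_\lambda(\delta\circ f)+Kq^2(V+\epsilon_n).$$
Lemma 2(i) and (12) give the required bound.

Rounding changes squared loss by at most $2/q$, and leaves the Bayes classifier unchanged.

Finally, suppose $3\nmid b$. Every point of $V_q$ is at distance at least $1/(bq)$ from the multiples of $1/b$. Use (15) with $\kappa=1/(bq)$. Outside the exceptional event, either $\bar p_n(Z)\ge p_f(Z)$, or $\bar f_n(X)$ and $f(X)$ lie in the same interval and lead to the same act. The argument concludes as before.

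*Step 5: part (c).* Define
$$\chi_i=2\big\langle P^*(\hat f_i(X)\ne f(X))\big\rangle_i+\epsilon_i .$$
We have $\mathrm{MC}(\hat f_i,c)\le\mathrm{MC}(f,c)+2P^*(\hat f_i\ne f)$ and $\mathrm{MC}\le1$. Averaging over the posterior and using (b) proves the first assertion.

For the second, use the same restriction of the prior to $\mathcal M_B$ at all times $n-J<i\le n+1$. All of these exceed $n/2$. The terms $H_{i+1}-H_i$ in (6) telescope, and $-\log q\le H_i\le0$. With $r_f$ evaluated at time $i$, (13) gives
$$\frac1J\sum_{i=n-J+1}^nE\big\langle(r_f(Z)-1)\log r_f(Z)\big\rangle_i^\circ\le Kw^{-1/2}\log q . \tag{16}$$

For these $i\le n$, Step 1 puts posterior mass at least $1-Ke^{-i}$ on $\mathcal M_{B_i}\subseteq\mathcal M_B$. If $f\in\mathcal M_{B_i}$ and $\hat f_i(X)\ne f(X)$, then
$$|\bar f_i(X)-f(X)|\ge1/(2q_i)\ge1/(2q).$$
The restricted predictive forecast differs from $\bar f_i$ by at most $Ke^{-i}$. Hence $|r_f(Z)-1|\ge1/(3q)$, and the integrand in (16) is at least $1/(18q^2)$.

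The average of $E\chi_i$ is therefore at most
$$Kq^2w^{-1/2}\log q+Ke^{-\sqrt{n/2}}\le Kw^{-1/8}.\qquad∎$$

### 5.4 Proof of Theorem 3

Let $\operatorname{Var}_n$ denote posterior variance. Expanding the definition of $O$ gives
$$\langle O(f)\rangle_n-O(\bar f_n)=2E_X\operatorname{Var}_nf(X). \tag{17}$$

Consider a sample of size $n+1$ and fix $x$. Let $T_x$ consist of all the inputs and of the labels at inputs other than $x$. Let $N=N_x$ be the number of inputs equal to $x$. Given $T_x$, the variable $\eta_x$ is still uniform. Among any $k$ specified observations at $x$, the number of ones is therefore uniform on $\{0,\dots,k\}$.

Let $\nu$ be the posterior law of $f(x)$ given the observations away from $x$. Write $g_{k,j}$ and $s_{k,j}$ for the mean and variance of the law proportional to $v^j(1-v)^{k-j}\nu(dv)$. For $0\le j<N$, with $g=g_{N-1,j}$ and $s=s_{N-1,j}$, Bayes' rule gives
$$g_{N,j+1}=g+\frac sg,\qquad g_{N,j}=g-\frac s{1-g}.$$
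Thus
$$g_{N,j}\le g\le g_{N,j+1},\qquad s=g(1-g)(g_{N,j+1}-g_{N,j}). \tag{18}$$

Leave out each of the $n+1$ observations in turn and use its input as the test input. By exchangeability and the uniformity just noted,
$$E\operatorname{Var}_nf(X)=\frac1{n+1}\sum_{x=1}^DE\sum_{j=0}^{N_x-1}s_{N_x-1,j}. \tag{19}$$

Call $x$ *learned* if $E[(\bar f_{n+1}(x)-\eta_x)^2\mid T_x]<1/1000$. By the hypothesis and Markov's inequality, the expected number of learned inputs is at least $D/2$.

If $x$ is learned, some $g_{N,j}$ lies in $[0.1,0.4]$. Otherwise the event $\eta_x\in[0.2,0.3]$ alone would contribute at least $1/1000$ to the conditional error. Likewise some $g_{N,j'}$ lies in $[0.6,0.9]$. Summing (18) between these indices gives
$$\sum_js_{N-1,j}\ge0.09\cdot0.2=0.018.$$
By (17) and (19), the expected gap is at least $0.018D/(n+1)\ge D/(60(n+1))$. ∎

## 6 Relevance and Related Work

**Theoretical Interest** Grünwald and Langford [2004] contrast the inconsistent Bayes classifier with a consistent rule that minimizes an Occam's razor bound. The closest later results known to us are those of Zhu and Srebro [2025] and Zhu, Ohannessian, and Srebro [2026]. They determine worst-case limiting errors for two-part codes and randomized PAC-Bayes rules, and obtain consistency by letting the weight of the complexity penalty grow with $n$. The Safe Bayesian [Grünwald 2012; Grünwald and van Ommen 2017] instead learns a power for the likelihood.

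Under its margin condition, Theorem 1 attains the Occam rate with neither device. It shows that polynomial tails and a homoskedastic likelihood do not by themselves force inconsistency. The joint prior on the classifier and the noise level also matters.

That sufficiently light priors can help consistency is a familiar idea [Barron and Cover 1991; Zhang 2006]. Theorem 2 adds a guarantee for decisions based on the predictive mixture. It holds for all bounded losses, at each sample size, and whether or not the model contains or closely approximates the truth.

**Sources of the Ideas** Multicalibration is due to Hébert-Johnson et al. [2018]. A forecast with property (a) of Theorem 2 is an *omnipredictor* in the sense of Gopalan et al. [2022], and Lemma 2(i) is the argument of Gopalan et al. [2023]. Błasiok et al. [2024] showed that minimizing a size-penalized loss over a class closed under simple updates yields multicalibration. Step 2 of Section 5.3 adapts that idea.

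Lemma 1 is a form of the known relation between stability and generalization [Shalev-Shwartz et al. 2010]. Aminian et al. [2021] give a related exact identity for Gibbs posteriors. The new steps are the coupling in (1) and the use of stability, through (10) and (15), to pass from posterior draws to Bayes acts. For classification, this avoids the factor two in the usual comparison of a vote with its members, which also appears in Freund, Mansour, and Schapire [2004].

**Practical Relevance** Our priors establish what Bayes' rule can achieve. We make no claim that their posteriors can be computed efficiently. Non-Bayesian omnipredictors have better dependence on $\varepsilon$ than our burn-in allows [Okoroafor, Kleinberg, and Kim 2025; Noarov and Roth 2026].

We have not determined the best exponent of $w_n$, which lies between $1/8$ and $1$. Also, Theorem 3 concerns calibration of posterior draws and of the predictive forecast together. Whether the predictive forecast alone can satisfy Theorem 2(a) with a bounded factor and a uniformly vanishing remainder is left open.
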